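# The exact order of non-averaging sets with polynomially many summands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set is $k$-non-averaging if the mean of $k$ of its elements, repetitions allowed, belongs to the set only when these elements are all equal. In their W[1]-hardness proof for UNARY BIN PACKING, Jansen, Kratsch, Marx, and Schlotter constructed, for every fixed $d$, such a set of $n$ non-negative integers of size $O(k^d n^{1+2/d})$. We show that if $k\ge n^\alpha$ for a fixed $\alpha>0$, then the best choice of $d$ is optimal up to a constant factor. In the same range, we find the exact order for vectors of any fixed length, and we describe the near-optimal sets of integers. In each of them, a constant fraction of the elements is a projection of the vertex set of a lattice polytope of asymptotically minimum volume, up to a constant factor.

## 1 Introduction

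This paper determines how far one ingredient of the hardness proof for UNARY BIN PACKING can be improved. The reduction of Jansen, Kratsch, Marx, and Schlotter [10] labels the $n$ vertices of a graph by integers. It needs a bin that can be filled exactly only if up to $k$ of its items carry the same label. The labels therefore form a *$k$-non-averaging* set $A$: if $a_1+\dots+a_k=ka$ with $a_1,\dots,a_k,a\in A$, then $a_1=\dots=a_k$. Under the name average-free sets, the same tool appears in later lower bounds for SUBSET SUM and scheduling [1, 7].

Let $N(k,n)$ be the least $N$ such that $\{0,\dots,N\}$ contains a $k$-non-averaging set of size $n$. Following the ideas of Behrend [5] and Bosznay [6], Lemma 7 of [10] reads the lattice points of a paraboloid in $\mathbb Z^{d+1}$ as digit strings. This gives
$$N(k,n)<4d(2k)^d\,n^{1+2/d}\qquad\text{for every } d\ge1 .$$
The reduction uses $d=2$, that is, labels of size $O(k^2n^2)$.

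For fixed $k$, bounding $N(k,n)$ from below is a problem of Roth type. The bounds of [11, 14] have the form $n\exp((\log n)^{\Omega(1)})$ and do not match the construction. For $k=2$, the construction can in fact be improved by an unbounded factor [9].

For large $k$, the closest result is due to Pham and Zakharov [13], who build on work of Conlon, Fox, and Pham [8]. They solved the Erdős–Straus problem: if none of $n$ integers is the mean of distinct others, then these integers span an interval of length $n^{4-o(1)}$. Applied to blocks of consecutive elements, this gives $N(k,n)\ge n\cdot\min(k,n)^{3-o(1)}$ when $k$ is a power of $n$. The exponent matches the construction only at $k=n^{1+o(1)}$.

Our first result covers every polynomial relation between $k$ and $n$, and loses only a constant factor.

**Theorem 1.** *Fix $\alpha>0$. For all $n\ge3$ and $k\ge n^\alpha$,*
$$N(k,n)=\Theta\Big(\min_{d\ge1}\,k^d\,n^{1+2/d}\Big),$$
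*where $d$ ranges over the integers and the constants depend only on $\alpha$.*

Thus the labels of size $O(k^2n^2)$ used in [10] are optimal for $n^{1/3}\le k\le n$. The right order is $kn^3$ for $k\ge n$, it is $k^3n^{5/3}$ for $n^{1/6}\le k\le n^{1/3}$, and so on.

The reduction passes through a packing problem for vectors of constant length, so one might spread a label over several coordinates. The next theorem says exactly what this saves. Its case $c=1$ is Theorem 1.

**Theorem 2.** *Fix $\alpha>0$ and $c\ge1$, and let $n\ge3$ and $k\ge n^\alpha$. The least number of integer points in an axis-parallel box of $\mathbb Z^c$ that contains a $k$-non-averaging set of size $n$ is*
$$\Theta\Big(\min_{D\ge\max(2,c)}k^{D-c}\,n^{(D+1)/(D-1)}\Big).$$

We also show that every near-optimal set of integers contains a large piece built in the same way as the set in [10].

**Theorem 3.** *Fix $\alpha,\lambda>0$. Let $n$ be sufficiently large, $k\ge n^\alpha$, and $F=\min_{d\ge1}k^dn^{1+2/d}$. Let $A$ be a $k$-non-averaging set of $n$ integers in $[0,\lambda F]$. Then there are*

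- *an integer $d\ge1$ with $k^dn^{1+2/d}=O(F)$,*
- *a full-dimensional lattice polytope $P\subset\mathbb R^{d+1}$ with $\Omega(n)$ vertices and volume $O(n^{1+2/d})$, and*
- *an affine map $\pi:\mathbb Z^{d+1}\to\mathbb Z$ that sends the vertices of $P$ injectively into $A$.*

*Moreover, for some $\kappa=\Omega(k)$, two sums of $\kappa$ vertices are equal if and only if the corresponding sums in $A$ are equal.*

We take the basic strategy from [13]: lift the set to a lattice, show that it is nearly in convex position there, and pass to a dense convex piece. Each such step loses a constant factor, and these losses normally add up to $n^{o(1)}$. To avoid this, we measure the dimension of a set at two scales. If the two values differ, the step gains more than it loses. If they agree, we can make a step so long that only a bounded number of losses occur.

These results concern the labels only, and imply no new bound on running times. They leave the range $k=n^{o(1)}$ open. Since the proofs use repeated summands, they also do not settle the corresponding questions in [13] on the exact order and stability for the Erdős–Straus problem.

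## 2 Lattice models of sets with small sumsets

For a set $S$ and an integer $t\ge0$, let $tS$ be the set of sums of $t$ elements of $S$. For convex $S$ this is the usual dilate. We write $\dim S$ for the affine dimension. A finite set $S\subset\mathbb Z^D$ is *solid* if $\dim S=D$, and $\operatorname{vol}(S)$ is the volume of its convex hull, taken to be $1$ if $D=0$. A *cap* of a convex body $K$ is its intersection with a closed halfspace; $K$ itself is allowed.

We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ for $X=\Theta(Y)$. Finally, let
$$q_D=\frac{D-1}{D+1}\quad(D\ge1),\qquad p_D=\frac{D+1}{D-1}\quad(D\ge2).$$

### 2.1 Lattice polytopes and caps

Here all constants depend only on $D$. We need two known theorems. The second is the economic cap covering theorem, combined with the standard bound on the volume of the union of all small caps.

**Lemma 1 ([2]).** *For $D\ge2$, a full-dimensional lattice polytope in $\mathbb R^D$ with $s$ vertices has volume $\gtrsim s^{p_D}$.*

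**Lemma 2 ([3, 4]).** *Let $K\subset\mathbb R^D$, $D\ge1$, be a convex body of volume at most $v$, and let $0<\epsilon\le1$. There are $O(\epsilon^{-q_D})$ caps of $K$, each of volume $O(\epsilon v)$, such that every cap of volume at most $\epsilon v$ is contained in one of them.*

The following facts are elementary.

**Lemma 3.** *Let $S\subset\mathbb Z^D$ be solid, with convex hull $K$ of volume $V$. Let $S'\subseteq S$ have dimension $j$, and let $t\ge1$ and $t'\ge0$.*

*(a) $|tS'|\lesssim t^jV$.*

*(b) $|tK\cap\mathbb Z^D|\ge(t-D)^DV$ if $t>D$.*

*(c) $|(t+t')S|\ge\binom{t+D-j}{D-j}\,|t'S'|$.*

*(d) If $S$ is $k$-non-averaging and $D!\,V\le k$, then every point of $S$ is a vertex of $K$.*

*Proof.* (a) Let $V'$ be the volume of the hull of $S'$, measured in the lattice of its affine span. Building pyramids over it with $D-j$ further points of $S$ shows $j!\,V'\le D!\,V$. By Blichfeldt's inequality, a $j$-dimensional lattice polytope of volume $t^jV'$ has at most $j!\,t^jV'+j$ lattice points.

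(b) Assume $0\in S$. The half-open parallelepiped $\Pi$ spanned by $D$ independent points of $S$ lies in $DK$. For each $x\in(t-D)K$, the set $x+\Pi\subseteq tK$ has exactly $\operatorname{vol}\Pi$ lattice points. Each lattice point is counted by a set of $x$ of volume at most $\operatorname{vol}\Pi$. Now integrate over $x$.

(c) Choose $s_0\in S'$ and $s_1,\dots,s_{D-j}\in S$ such that the vectors $s_i-s_0$ are independent modulo the span of $S'-S'$. The $\binom{t+D-j}{D-j}$ sums of $t$ of these points give disjoint translates of $t'S'$.

(d) Any $x\in S$ lies in a full-dimensional simplex spanned by vertices of $K$. By Cramer's rule, $ax$ is a sum of $a$ of these vertices for some $1\le a\le D!\,V$. Adding $k-a$ copies of $x$ shows that all these summands equal $x$. □

### 2.2 The model of a set

Fix an integer $\Gamma\ge1$ and put $\Delta=4\Gamma$. Until the end of Section 3.1, $A\subset\mathbb Z^c$ is a finite set with
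$$|kA|\le k^\Gamma,$$
$k$ is sufficiently large, and all constants depend only on $\Gamma$.

Let $B\subseteq A$ be non-empty. A *relation* on $B$ is a vector $\rho\in\mathbb Z^B$ with $\sum_b\rho_b=0$ and $\sum_b\rho_b\,b=0$. Its *length* is $\|\rho\|_1/2$. Let $R_m$ be the real span of the relations of length at most $m$. It is a rational subspace of $W=\{u\in\mathbb R^B:\sum_bu_b=0\}$.

Identify $W/R_m$ with $\mathbb R^D$ so that the image of $W\cap\mathbb Z^B$ is $\mathbb Z^D$. Fix $b_0\in B$, and let $\psi(b)$ be the image of the difference of unit vectors $e_b-e_{b_0}$. We call $\psi:B\to\mathbb Z^D$ the *$m$-model* of $B$, and write $\dim_mB=D$. This is the torsion-free version of the universal ambient group; see [15]. The set $\psi(B)$ is solid, and we denote its hull by $K$ and its volume by $V$. For $u\in\mathbb R^B$ we put $\psi(u)=\sum_bu_b\psi(b)$.

Three properties follow directly from the definition.

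**(M1)** There is an affine map $\pi:\mathbb Z^D\to\mathbb Z^c$ with $\pi(\psi(b))=b$. Hence $D\ge\dim B$, and $\psi(B)$ is $k$-non-averaging if $B$ is. Also, $|tB'|\le|t\psi(B')|$ for all $B'\subseteq B$ and all $t$. For $t\le m$, two sums of $t$ elements agree in $B$ exactly when they agree in the model, so equality holds.

**(M2)** For $m'\le m$, the $m$-model is a linear image of the $m'$-model. Thus $\dim_mB\le\dim_{m'}B$, and the models coincide if the dimensions are equal.

**(M3)** For $B'\subseteq B$, we have $\dim\psi(B')\le\dim_mB'$, because relations on $B'$ are relations on $B$.

For $k^{1/4}\le m\le k$, Lemma 3(c) and (M1) give $\binom{m+D}{D}\le|mB|\le k^\Gamma$. Therefore $\dim_mB\le\Delta$ in this range.

The next two lemmas say that sumsets fill out the model. They are close to the structure theorems of Khovanskii [12] and of Tao and Vu [16]. We prove the form that we need.

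**Lemma 4.** *Let $k^{1/3}\le m\le k$ and $s=3\Delta m$. In the $m$-model of $B$, there is a point $y_0\in s\psi(B)$ such that*
$$y_0+(tK\cap\mathbb Z^D)\subseteq(s+t)\psi(B)\qquad\text{for all integers } t\ge0 .$$

*Proof.* Let $m_0=\lceil k^{1/4}\rceil$, and write $\equiv$ for congruence modulo $R_{m_0}$.

**Short relations.** Choose a maximal $G\subseteq B$ that supports no non-zero relation with entries in $\{0,\pm1\}$. Distinct subsets of $G$ of equal size have distinct sums. So $2^g\le(k+1)k^\Gamma$ for $g=\min(|G|,k)$, and hence $L:=|G|\lesssim\log k$.

For each $b\notin G$, maximality gives a relation $\rho^b$ on $G\cup\{b\}$ with entries in $\{0,\pm1\}$ and $\rho^b_b=1$. It lies in $R_{m_0}$. The linear map
$$\sigma(u)=u-\sum_{b\notin G}u_b\rho^b$$
takes values in $\mathbb R^G$ and preserves integrality. It satisfies $\sigma(u)\equiv u$ and $\|\sigma(u)\|_\infty\le\|u\|_1$.

The space $\sigma(R_{m_0})\subseteq R_{m_0}$ has a basis of at most $L$ integer vectors with entries bounded by $2m_0$. By rounding coefficients, each vector of this space is within $\ell_\infty$-distance $Lm_0$ of an integer vector of the same space.

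**Long relations.** As $\dim_{m_0}B\le\Delta$, there are at most $\Delta$ relations $\rho_i$ of length at most $m$ that span $R_m$ together with $R_{m_0}$. Taking absolute values entrywise, put
$$r_1=\sum_i|\rho_i|,\qquad h=Lm_0+\Delta+1,\qquad r=r_1+h\mathbf 1_G .$$
Then $\|r\|_1\le2\Delta m+Lh\le s$. We take $y_0=\psi(r)$, which lies in $s\psi(B)$ because $\psi(b_0)=0$.

**Rounding.** Let $y\in tK\cap\mathbb Z^D$. We have $y=\psi(x)=\psi(z)$ for a real vector $x\ge0$ and an integer vector $z$, both with coordinate sum $t$. Then $z-x\in R_m$. After subtracting integer multiples of the $\rho_i$ from $z$, we may assume $z\equiv x+\sum_i\theta_i\rho_i$ with $|\theta_i|\le1/2$.

Thus $z+r_1$ is congruent to a non-negative vector. By Carathéodory's theorem in the $m_0$-model, $z+r_1\equiv x'$ for some $x'\ge0$ with at most $\Delta+1$ non-zero entries.

The integer vector $u=z+r_1-\lfloor x'\rfloor$ is within $\ell_1$-distance $\Delta+1$ of $R_{m_0}$. So there is an integer vector $w\in\sigma(R_{m_0})$ with $\|\sigma(u)-w\|_\infty\le h$. It follows that
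$$\lfloor x'\rfloor+\sigma(u)-w+h\mathbf 1_G$$
is a non-negative integer vector congruent to $z+r$. It expresses $y+y_0$ as a sum of $t+\|r\|_1$ points of $\psi(B)$. We pad this sum with copies of $\psi(b_0)$. □

**Lemma 5.** *Let $k^{1/2}\le m\le k$, and let the $m$-model of $B$ have dimension $D$ and volume $V$.*

*(a) $|mB|\asymp|\lfloor m/2\rfloor B|\asymp m^DV$.*

*(b) $|tB|\lesssim(t/m)^\Delta\,|mB|$ for $t\ge m$.*

*(c) If $B'\subseteq B$ and $\dim_mB'=D-j$ with $j\ge0$, then $|mB|\gtrsim m^j\,|mB'|$.*

*Proof.* By (M1) and Lemma 3(a), $|tB|\lesssim t^DV$ for all $t\ge1$. So (a) and (b) follow once we show $|\lfloor m/2\rfloor B|\gtrsim m^DV$.

Among the scales $\lfloor m/(12\Delta)^i\rfloor$ with $0\le i\le\Delta+1$, two consecutive ones give the same dimension. Let $m'$ be the smaller of the two. Then $m'\asymp m$ and $12\Delta m'\le m$, and the $m'$-model $\psi'$ is also the $12\Delta m'$-model. Let it have dimension $D'$ and volume $V'$. Lemmas 4 and 3(b), applied at scale $m'$, give
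$$|\lfloor m/2\rfloor B|\ \ge\ |6\Delta m'\,\psi'(B)|\ \gtrsim\ m^{D'}V'.$$
The same lemmas at scale $m$, followed by (M2) and Lemma 3(a), give
$$m^DV\ \lesssim\ |6\Delta m\,\psi(B)|\ \le\ |6\Delta m\,\psi'(B)|\ \lesssim\ m^{D'}V'.$$

For (c), put $t=\lfloor m/2\rfloor$. By (M1), (M3), and Lemma 3(c), $|mB|\ge|2t\psi(B)|\gtrsim t^j|tB'|$. Now apply (a) to $B'$. □

## 3 Lower bound for non-averaging sets

In this section we prove Theorem 2. From now on, $A$ is also $k$-non-averaging.

### 3.1 Passing to a cap

**Lemma 6.** *Let $B\subseteq A$, $|B|\ge2$, and $k^{1/2}\le m\le k$. In the $m$-model, every point of $\psi(B)$ lies in a cap of $K$ of volume $\lesssim(m/k)V$.*

*Proof.* Let $s'=3\Delta m+2$. We may assume $s'<k$, since otherwise the cap $K$ will do. Take $y_0$ from Lemma 4 and two distinct elements $b,b'\in B$. The body
$$K'=\tfrac1k\big(y_0+\psi(b)+\psi(b')+(k-s')K\big)$$
is contained in $K$ and has volume $(1-s'/k)^DV$.

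Suppose $\psi(x)\in K'$ for some $x\in B$. By Lemma 4, $k\psi(x)-\psi(b)-\psi(b')\in(k-2)\psi(B)$. Then $x$ is the mean of $k$ elements that include $b$ and $b'$, a contradiction.

Hence each $\psi(x)$ lies in a halfspace disjoint from $K'$. The corresponding cap has volume at most $(Ds'/k)V$. □

**Lemma 7.** *Let $B\subseteq A$, $|B|\ge2$, and $k^{1/2}\le m\le\kappa\le k$. Suppose $\dim_mB=\dim_\kappa B=D$. Then there is a non-empty $B'\subseteq B$ with*
$$\frac{|\kappa B|}{|\kappa B'|}\gtrsim\frac km\qquad\text{and}\qquad\frac{|B|}{|B'|}\lesssim\Big(\frac km\Big)^{q_D}.$$

*Proof.* The two models coincide. Put $\epsilon=m/k$. By Lemmas 6 and 2, $\psi(B)$ is covered by $O(\epsilon^{-q_D})$ caps of volume $O(\epsilon V)$. Let $B'$ correspond to the cap with the most points.

If $\psi(B')$ is solid, Lemma 3(a) gives $|\kappa B'|\lesssim\kappa^D\epsilon V$. Otherwise it gives $|\kappa B'|\lesssim\kappa^{D-1}V\le\kappa^D\epsilon V$. Finally, $\kappa^DV\asymp|\kappa B|$ by Lemma 5(a). □

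### 3.2 Descent with two scales

For the rest of the paper, let $\beta=1/\Delta^2$. For $2\le D\le\Delta$ we have
$$p_D-p_{D+1}\ge2\beta\qquad\text{and}\qquad q_D-q_{D-1}\ge\beta.\tag{1}$$

**Lemma 8.** *For every $\alpha\in(0,1]$ and $\Gamma$ there are constants $Q,\eta,n_0>0$ with the following property. Let $A\subset\mathbb Z^c$ be $k$-non-averaging, with $|A|=n\ge n_0$, $k\ge n^\alpha$, and $|kA|\le k^\Gamma$. Put $\kappa=\lfloor k/Q\rfloor$ and $\mu=\lfloor k/n^\eta\rfloor$. Then there is an integer $E$ with $\max(2,\dim_\mu A)\le E\le\Delta$ such that:*

*(a) $|kA|\gtrsim k^En^{p_E}$, with a constant depending only on $\alpha$ and $\Gamma$.*

*(b) If $|kA|\le\lambda' k^En^{p_E}$ for a constant $\lambda'$, and $n$ is large in terms of $\lambda'$, then some $B\subseteq A$ of size $\Omega(n)$ has $\dim_\kappa B=\dim_\mu B=E$.*

*Proof.* Set
$$\gamma=\alpha/4,\qquad\eta=\frac{\gamma\beta}{10\Delta^2},\qquad T=n^\eta .$$
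The constant $Q$ will be large in terms of $\Gamma$. For large $n$ we have $Q\le T$ and $k^{1/2}\le\mu\le\kappa$. Call a set $B$ *stable* if $\dim_\kappa B=\dim_\mu B$. Singletons are stable.

**The chain.** Start with $B_0=A$. If $B_i$ is stable and $|B_i|\le n^\gamma$, we stop. Otherwise we obtain $B_{i+1}\subseteq B_i$ from Lemma 7, using $m=\mu$ if $B_i$ is stable and $m=\kappa$ if it is not. Write
$$D_i=\dim_\kappa B_i,\qquad x_i=\frac{|\kappa B_i|}{|\kappa B_{i+1}|},\qquad y_i=\frac{|B_i|}{|B_{i+1}|}.$$
Let $t_i=T$ if $B_i$ is stable, and $t_i=Q$ otherwise. With constants independent of $Q$,
$$x_i\gtrsim t_i\qquad\text{and}\qquad y_i\lesssim t_i^{\,q_{D_i}}.\tag{2}$$
For large $Q$ we have $x_i\ge2$, so the chain ends at some $B_\ell$. Define
$$E=\max\big(2,\ \max_i\dim_\mu B_i\big),\qquad p=p_E .$$
We will estimate the ratio
$$\Lambda:=\frac{|\kappa A|}{k^En^p}=\frac{|\kappa B_\ell|}{k^E|B_\ell|^p}\ \prod_{i<\ell}\frac{x_i}{y_i^p}.\tag{3}$$

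**Losses along the chain.** Call step $i$ *critical* if $D_i=E$. In a non-critical step, (1) gives $q_{D_i}(p+\beta)\le1-\beta/5$. By (2), we can therefore fix $Q$, depending only on $\Gamma$, so that
$$x_i/y_i^p\ \ge\ y_i^\beta\qquad\text{for every non-critical step.}\tag{4}$$

A critical step starts at a stable set, since $D_i\le\dim_\mu B_i\le E$. Thus $x_i\gtrsim T\gtrsim y_i^p$. Moreover, $p\le3$, so $x_i\ge y_i^p$ unless $y_i\ge T^{1/4}$. As $\prod_iy_i\le n$, this exception occurs at most $4/\eta$ times. Together with (4), we get
$$\prod_{i\in I}x_i/y_i^p\ \gtrsim\ 1\qquad\text{for every set $I$ of steps.}\tag{5}$$

**The last set.** Let $V$ be the volume of the $\kappa$-model of $B_\ell$. By Lemma 5(a), $|\kappa B_\ell|\asymp k^{D_\ell}V$. We claim that
$$V\gtrsim|B_\ell|^p,\qquad\text{and}\qquad V\gtrsim|B_\ell|^{p+\beta}\ \text{ if } D_\ell<E.\tag{6}$$
If $D_\ell!\,V>k$, this follows from $k\ge|B_\ell|^4$. Otherwise all points of the model are vertices, by Lemma 3(d). Then Lemma 1 and (1) apply if $D_\ell\ge2$, and $|B_\ell|\le2$ if $D_\ell\le1$.

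**Case 1: $D_\ell=E$.** Let $B$ be the first set of the chain with $\dim_\kappa B=E$. It is stable, and all steps before it are non-critical. By (3)–(6),
$$\Lambda\gtrsim(n/|B|)^\beta\ge1 .$$

**Case 2: $D_\ell<E$, and $\dim_\mu B_i=E$ for some $i$.** Since $B_\ell$ is stable, there is a set $J$ of at most $\Delta$ steps in which $\dim_\mu$ drops, by at least $E-D_\ell$ in total. If it drops by $j$ in step $i$, then Lemma 5(c) and (b) give
$$|\kappa B_i|\ \ge\ |\mu B_i|\ \gtrsim\ \mu^j|\mu B_{i+1}|\ \gtrsim\ k^jT^{-2\Delta}|\kappa B_{i+1}| .$$
By (2), $y_i^{p+\beta}\lesssim T^2$. Hence
$$x_i/y_i^p\ \gtrsim\ k^j\,T^{-2\Delta-2}\,y_i^\beta.\tag{7}$$

Let $B_r$ be the first set of size at most $n^\gamma$. By (2), $|B_r|\gtrsim n^\gamma/T$. Every step $i\ge r$ starts at an unstable set, so it is non-critical.

In (3), we use (7) for the steps in $J$, (4) for the other steps $i\ge r$, (5) for the remaining steps, and (6) for the last set. The powers of $k$ multiply to at least $1$, and $|B_\ell|\prod_{i\ge r}y_i=|B_r|$. Thus
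$$\Lambda\ \gtrsim\ T^{-\Delta(2\Delta+2)}\,|B_r|^\beta\ \gtrsim\ T^{-5\Delta^2}n^{\gamma\beta}\ =\ n^{\gamma\beta/2}.$$

**Case 3: $\dim_\mu B_i\le1$ for all $i$.** Here $E=2$ and $p=3$, and all sets of the chain are stable. Every step has $x_i\gtrsim T$ and $y_i\lesssim1$. It follows that $\ell\gtrsim\log n$ and $|B_\ell|\gtrsim n^\gamma$.

In particular $|B_\ell|\ge3$, so Lemma 3(d) gives $V>k$. Therefore $|\kappa A|\gtrsim k^2T^{\ell/2}\ge k^2n^4$ for large $n$, and $\Lambda\gtrsim n$.

In all cases $\Lambda\gtrsim1$, which proves (a). Under the assumption of (b) we have $\Lambda\le\lambda'$. For large $n$ only Case 1 is possible, and there $n/|B|=O(1)$. □

*Proof of Theorem 2.* We may assume $\alpha\le1$. The minimum in the theorem is at most $kn^3$, so it is attained at a bounded value of $D$.

For the upper bound we use the construction of [10]. Let $m=\lceil n^{1/(D-1)}\rceil$. The integer points $(x_1,\dots,x_{D-1},\sum_ix_i^2)$ with $0\le x_i<m$ form a $k$-non-averaging set, by strict convexity. Replace the first $D-c+1$ coordinates by the number that has them as digits in base $km$, least significant first; the leading digit is unrestricted. Adding $k$ such numbers causes no carry from the first $D-c$ digits. So the set remains $k$-non-averaging, and it lies in a box with $O(k^{D-c}m^{D+1})$ points.

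For the lower bound, let $A$ lie in a box with $M$ points. We may assume $M\le kn^3$. If $n$ is bounded, the claim is trivial for $c\ge2$, and for $c=1$ Lemma 3(d) gives $M>k$.

Otherwise let $j=\dim A$. Some projection onto $j$ coordinates is injective on the affine span of $A$, so $|kA|\le k^jM$. Lemma 8(a), with $\Gamma=\lceil c+1+3/\alpha\rceil$, gives $M\gtrsim k^{E-j}n^{p_E}$ for some $E\ge\max(2,j)$. For $D=E+c-j\ge\max(2,c)$, this is at least $k^{D-c}n^{p_D}$. □

## 4 Structure of near-optimal sets

We now prove Theorem 3. Let $A$ be as in the theorem, assume $\alpha\le1$, and put $\Gamma=\lceil3+3/\alpha\rceil$. Constants may depend on $\alpha$ and $\lambda$.

We have $|kA|\lesssim kF$. Hence the number $E$ given by Lemma 8 satisfies
$$k^En^{p}\ \lesssim\ |kA|\ \lesssim\ k^Dn^{p_D}\qquad\text{for all } D\ge2,\tag{8}$$
where $p=p_E$. We also write $q=q_E=1/p$.

By (8) with $D=E$, Lemma 8(b) provides a set $B$. Let $S=\psi(B)\subset\mathbb Z^E$ be its image in the $\kappa$-model. Then $|S|\asymp n$, and $\operatorname{vol}(S)\lesssim n^p$ by Lemma 5(a). We take $d=E-1$, let $P$ be the hull of $S$, and take $\pi$ from (M1). It remains to show that most points of $S$ are vertices of $P$.

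### 4.1 Subsets of the model

The set $S$ is $k$-non-averaging, and $|kS|\lesssim k^En^p\lesssim k^2n^3$. So Lemma 8(a) applies to every $U\subseteq S$ with $|U|\ge n_0$. With $\mu_U=\lfloor k/|U|^\eta\rfloor$, it gives an integer $E'\ge\max(2,\dim_{\mu_U}U)$ such that
$$|kU|\gtrsim k^{E'}|U|^{p_{E'}}.\tag{9}$$
If $E'\ge E$, then (8) turns this into
$$|kU|\ \gtrsim\ k^E|U|^p\,(n/|U|)^{p-p_{E'}}\ \ge\ k^E|U|^p.\tag{10}$$

**Lemma 9.** *There is a constant $\zeta\in(0,\alpha\eta/4]$ such that the following holds, with $a=\zeta/(2E+1)$ and $\xi=a\beta/10$. Let $U\subseteq S$ be solid with $\operatorname{vol}(U)\le v$.*

*(a) $|U|\lesssim v^q$.*

*(b) If $v\ge k/E!$, then every non-solid $U'\subseteq U$ has $|U'|\lesssim v^qn^{-\zeta}$.*

*(c) Suppose that $U=S$, or that $k/E!\le v\lesssim n^{p-a}$ and $|U|\ge v^qn^{-\xi}$. Then every point of $U$ lies in a cap of the hull of $U$ of volume $\lesssim n^{-\zeta}\operatorname{vol}(U)$.*

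*Proof.* In (a) and (b), sets of bounded size satisfy the claim trivially.

(a) Here $E'\ge E$. Combine (10) with $|kU|\lesssim k^Ev$.

(b) Let $j=\dim U'<E$, so that $|kU'|\lesssim k^jv$ by Lemma 3(a). Apply (9) to $U'$, obtaining $E'\ge j$. If $E'\ge E$, then (10) gives $|U'|^p\lesssim v/k$. If $E'<E$, then (9) and (1) give $|U'|^{p+\beta}\lesssim v$. As $v\gtrsim k\ge n^\alpha$, both bounds save a fixed power of $n$ over $v^q$. We choose $\zeta$ accordingly.

(c) The set $S$ is also the $\mu$-model of $B$, so for $U=S$ the claim follows from Lemma 6.

In the other case, $|U|\ge n^{\alpha/4}$, and (a) gives $n/|U|\gtrsim n^{aq}$. Suppose $\dim_{\mu_U}U>E$. Then $E'>E$, and (10) and (1) yield
$$v\ \gtrsim\ |U|^p(n/|U|)^\beta\ \gtrsim\ v\,n^{-3\xi+a\beta/3},$$
which is false for large $n$. Hence $\dim_{\mu_U}U=E$. By (M1), $U$ is then affinely equivalent to its $\mu_U$-model. Lemma 6 gives caps of relative volume $\lesssim|U|^{-\eta}\le n^{-\zeta}$. □

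### 4.2 Counting the non-vertices

The following lemma completes the proof of Theorem 3.

**Lemma 10.** *All but $O(n^{1-\xi})$ points of $S$ are vertices of $P$.*

*Proof.* Put $\epsilon=n^{-a}$, so that $n^{-\zeta}=\epsilon^{2E+1}$. Choose $v_0\asymp n^p$ with $v_0\ge\operatorname{vol}(S)$. Let $v_{i+1}=C\epsilon v_i$, where $C$ is the constant in the volume bound of Lemma 2.

A *non-vertex* of a set is one of its points that is not a vertex of its hull. Let $\nu_0$ be the number of non-vertices of $S$. For $i\ge1$, let $\nu_i$ be the largest number of non-vertices in a solid $U\subseteq S$ with $\operatorname{vol}(U)\le v_i$, or $0$ if there is no such $U$. We prove
$$\nu_i\lesssim v_i^q\,n^{-\xi}\tag{11}$$
by downward induction on $i$. By Lemma 3(d), $\nu_i=0$ once $v_i\le k/E!$. This happens after $O(1)$ levels, so we may lose a constant factor at each level.

**Main idea.** We cover the set by caps and apply induction inside each cap. A point can be a vertex within its cap without being a vertex of the whole set. We show that such a point has two very different approximate normals. This places it near the boundary of a projection, where there is room for only few points.

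**The caps.** Let $v_i>k/E!$, let $U$ be a set counted by $\nu_i$, and let $K$ be its hull. We may assume $|U|\ge v_i^qn^{-\xi}$, so Lemma 9(c) applies. Lemma 2, with $v=\operatorname{vol}(U)$, gives a family $\mathcal H$ of $O(\epsilon^{-q})$ caps of $K$. Each has volume at most $C\epsilon\operatorname{vol}(U)\le v_{i+1}$.

For $x\in U$, take the cap given by Lemma 9(c), and let $w_0$ be its width. Translate its bounding hyperplane until we reach a cap $H_x$ of volume exactly $\epsilon\operatorname{vol}(U)$, of width $w$ say. The smaller cap contains a copy of $H_x$ scaled by $w_0/w$. Hence $(w_0/w)^E\epsilon\lesssim\epsilon^{2E+1}$, that is,
$$w_0\lesssim\epsilon^2w .\tag{12}$$
This inequality is invariant under affine maps. We assign $x$ to a cap $H\in\mathcal H$ that contains $H_x$.

Fix $H\in\mathcal H$ and put $U_H=U\cap H$. We count the non-vertices of $U$ assigned to $H$. If $U_H$ is not solid, there are $O(\epsilon^{2q}v_i^q)$ of them by Lemma 9(b). So assume that $U_H$ is solid. At most $\nu_{i+1}$ of the points are non-vertices of $U_H$. Let $X$ be the set of the others.

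**Two normals.** By John's theorem, we can choose affine coordinates in which $H$ contains the unit ball and lies in the ball of radius $E$. Let $x\in X$, and write
$$H_x=\{y\in K: e\cdot y\ge h-w\},$$
where $e$ is a unit vector and $h=\max_{y\in K}e\cdot y$. Since $H_x$ fills a constant fraction of $H$, we have $w\asymp1$. By (12), $e\cdot x\ge h-O(\epsilon^2)$.

Let $u$ be a unit vector for which $x$ is the unique maximizer of $u\cdot y$ over $U_H$. As $x$ is not a vertex of $K$, some other point $y\in U$ has $u\cdot y\ge u\cdot x$. This point is not in $H$. So the segment from $x$ to $y$ contains a point $y'\in H_x$ with $e\cdot y'=h-w$. Then
$$(u-e)\cdot(y'-x)\ \ge\ w-O(\epsilon^2)\ \gtrsim\ 1,$$
and $|y'-x|\le2E$. Hence $|u-e|\gtrsim1$.

The unit vector in direction $u-e$ has inner products $|u-e|/2$ with $u$ and $-|u-e|/2$ with $e$. Therefore a sufficiently fine fixed net $Z$ of the unit sphere, of size $O(1)$, contains a vector $z$ with $e\cdot z<0<u\cdot z$. Let $f=(1-t)e+tu$, with $0<t<1$, be orthogonal to $z$. We have
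$$f\cdot(y-x)\le O(\epsilon^2)\qquad\text{for all } y\in U_H.\tag{13}$$

**Covering $X$.** We claim that $X$ is covered by $O(\epsilon^{-q_{E-1}})$ convex sets, each of volume $O(\epsilon\operatorname{vol}H)$.

Suppose first that $|f|<\epsilon$ for some $x\in X$. Since $|f|\ge|1-2t|$, we have $1-t\ge1/3$. Every $y\in U_H$ satisfies
$$(1-t)\,e\cdot(x-y)\ \le\ f\cdot(x-y)\ \le\ O(\epsilon),$$
and also $e\cdot(y-x)\le O(\epsilon^2)$. So $U_H$ lies in a slab of width $O(\epsilon)$. The intersection of this slab with $H$ covers $X$.

Now suppose that $|f|\ge\epsilon$ for all $x\in X$. For $z\in Z$, let $K_z$ be the orthogonal projection of the hull of $U_H$ along $z$. It is an $(E-1)$-dimensional convex body of volume $O(1)$. If $x$ uses the vector $z$, then by (13) its projection lies in a cap of $K_z$ of width $O(\epsilon)$, and hence of volume $O(\epsilon)$. Lemma 2 covers all these caps by $O(\epsilon^{-q_{E-1}})$ caps of volume $O(\epsilon)$. Their preimages in $H$, taken over all $z\in Z$, prove the claim.

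**Summing up.** In the original coordinates, each covering set has volume $O(\epsilon^2v_i)$. It contains $O(\epsilon^{2q}v_i^q)$ points of $U$, by Lemma 9(a) if these points form a solid set, and by Lemma 9(b) otherwise. Summing over $\mathcal H$, the number of non-vertices of $U$ is
$$\lesssim\ \epsilon^{-q}\big(\nu_{i+1}+\epsilon^{2q-q_{E-1}}v_i^q\big)\ \lesssim\ v_i^q\big(n^{-\xi}+\epsilon^{\beta}\big)\ \lesssim\ v_i^q\,n^{-\xi},$$
by induction and (1). This proves (11), and the case $i=0$ is the lemma. □
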